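\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Bet}{Beta}

\begin{document}

\title{Noise amplification in reconstruction from the fewest projections: Isotropic Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Vixie and Sandine showed that, for a fixed rank $d$ projection $P$ and generic linear dynamics $L$ on $\R^n$, the state is determined by $\lceil n/d\rceil$ consecutive measurements, the fewest possible. We estimate how much this reconstruction amplifies noise. We assume that $P$ has orthonormal rows and that $L$ has arbitrary prescribed nonzero singular values, with independent, uniformly random left and right singular bases. With probability at least $1-\delta$ the amplification is at most $14n\mu^{1/(2d)}/\delta$, where $\mu$ is the largest elementary symmetric mean of the inverse squared singular values. For random orthogonal dynamics this is $14n/\delta$, for every $d$. For general singular values the amplification agrees with $\prod_{|\lambda|<1}|\lambda|^{-1/d}$, the product being over eigenvalues of $L$, up to factors polynomial in $n$, $1/\delta$ and $1+\|L^{-1}\|$. The proof rests on an exact formula for the mean trace of the inverse Gram matrix of the first $m\le n-2$ measurement functionals.
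\end{abstract}

\newpage {\small\tableofcontents} \newpage

\section[Introduction \textnormal{\\[1ex] \footnotesize Uniqueness is known. We ask what it is worth when the data carry errors, and describe the answer.}]{Introduction}
\label{sec:intro}

One projection of an object loses information, but a sequence of projections of an evolving object need not. Vixie and Sandine \cite{VS} made this precise in their Linear Transverse Intersection Theorem. If the object has $n$ degrees of freedom and a fixed projection records $d$ of them, then $T=\lceil n/d\rceil$ measurements determine the object for an open, dense, full measure set of linear dynamics $L$. The theorem gives no error bound, and in their experiments with $n=100$ and $d=10$ the condition numbers were about $10^{11}$ and $10^{12}$. They asked what more can be said when $\cond(L)$ is bounded, and what happens when the null spaces are thickened by $\epsilon$.

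The general estimates found since then \cite{PV,Nie,TP,CEMMR} lose a factor at each of the $T$ steps. They do not tell us how much of the resulting exponential is real. We answer this for \emph{isotropic} dynamics $L=U_1\Lambda U_2$, where $\Lambda$ is any positive diagonal matrix and $U_1,U_2$ are independent random orthogonal matrices. For a projection with orthonormal rows, we show that $T$ measurements amplify errors by at most
\[
14\,n\,\mu^{1/(2d)}/\delta
\]
with probability at least $1-\delta$. Here $\mu$ is an explicit function of $\Lambda$, equal to $1$ when $L$ is orthogonal. Lebesgue measure is a mixture of isotropic laws, so this contains the theorem of \cite{VS}. The factor $n/\delta$ cannot be improved in general. The factor $\mu^{1/(2d)}$ is necessary for every $\Lambda$, up to a polynomial in $n$, $1/\delta$ and $1+\|L^{-1}\|$.

\bigskip

Here is the plan. Sections \ref{sec:problem} and \ref{sec:nota} set up the problem and the notation. Section \ref{sec:price} records an essentially known obstruction: eigenvalues inside the unit circle force amplification, however many measurements are taken. In section \ref{sec:mean} we derive an exact formula, and in section \ref{sec:main} we use it to prove the main result, Theorem \ref{thm:main}. Section \ref{sec:match} shows that this upper bound meets the obstruction. Earlier work, including the ideas we borrow, is discussed in section \ref{sec:RKR}. Section \ref{sec:ex} works out examples, and section \ref{sec:sum} lists what is left open.

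\section[The Problem \textnormal{\\[1ex] \footnotesize Transversality says that a certain matrix has full rank. We want its smallest singular value.}]{The Problem}
\label{sec:problem}

Let $1\le d<n$. An object $x\in\R^n$ evolves under an invertible matrix $L$ and is measured through a $d\times n$ matrix $P$. The first $t$ measurements form the vector $O_tx$, where
\[
O_t=\begin{bmatrix}P\\ PL\\ \vdots\\ PL^{t-1}\end{bmatrix}.
\qquad\text{We put}\qquad
\amp_t(L,P)=\sup_{x\ne0}\frac{|x|}{|O_tx|}\in(0,\infty].
\]
This \emph{amplification} is the largest factor by which least squares reconstruction can magnify an error in the data. It is infinite for $t<T=\lceil n/d\rceil$. It also controls the thickened intersection $\{x:|PL^ix|\le\epsilon\text{ for }0\le i<t\}$, whose radius lies between $\epsilon\amp_t$ and $\epsilon\sqrt t\amp_t$.

Vixie and Sandine work with the spaces $N_1=\ker P$ and $N_{i+1}=N_1\cap L(N_i)$. By induction $N_i=L^{i-1}\ker O_i$. So if the first $n$ rows of $O_T$ are independent, then $\dim N_i=\max(n-id,0)$ for all $i$. All the intersections are then transverse, and $L$ has their \emph{optimal reduction property}, which says that $\amp_T(L,P)<\infty$. Our problem is to find the size of $\amp_T(L,P)$.

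We assume that the rows of $P$ are orthonormal. For any other $P$ of rank $d$, our upper bounds on the amplification hold after division by the smallest singular value of $P$.

\section[Notation \textnormal{\\[1ex] \footnotesize The recurring symbols, and two standard facts about random rotations.}]{Notation}
\label{sec:nota}

\begin{description}
\item[$T\equiv$] $\lceil n/d\rceil$.
\item[$O^{(m)}\equiv$] The matrix formed by the first $m$ rows of $O_T$, for $m\le n$.
\item[$\Lambda\equiv$] A fixed diagonal matrix with entries $0<s_1\le\dots\le s_n$.
\item[$L$ isotropic $\equiv$] $L=U_1\Lambda U_2$, with $U_1,U_2$ independent and Haar distributed on the orthogonal group of $\R^n$.
\item[$\mu_k\equiv$] $\binom nk^{-1}\sum_{|I|=k}\prod_{i\in I}s_i^{-2}$, with $I\subset\{1,\dots,n\}$. Thus $\mu_0=1$.
\item[$\mu\equiv$] $\max_{0\le k\le n}\mu_k$.
\item[$h\equiv$] $\sum_{|\lambda|<1}\log(1/|\lambda|)$, summed over eigenvalues of $L$ with multiplicity.
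\item[$|\cdot|,\ \|\cdot\|,\ \|\cdot\|_F\equiv$] The Euclidean, operator and Frobenius norms.
\item[$e_i\equiv$] The $i$th standard basis vector.
\item[$V\ominus V'\equiv$] The orthogonal complement of $V'$ in $V$.
\item[$C,c\equiv$] Positive absolute constants, which may change from line to line.
\end{description}

We use two standard facts.

\medskip

{\bf Revealing a rotation.} Let $U$ be Haar orthogonal, and uncover it one vector at a time. When $U$ is known on a subspace $V$, we may ask for $Uv$ with $v\perp V$, or for $U^{-1}y$ with $y\perp UV$. The unit vector $v$ or $y$ may depend on earlier answers and on data independent of $U$. Conditionally on the past, the answer is uniform on the unit sphere of $(UV)^\perp$ or of $V^\perp$, respectively. Indeed, by induction and invariance of Haar measure, the restriction $U:V^\perp\to(UV)^\perp$ is conditionally a uniform isometry.

\medskip

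{\bf Splitting a sphere.} A uniform unit vector in $\R^a\oplus\R^b$, with $a,b\ge1$, has the form $(\rho x,\sqrt{1-\rho^2}\,y)$. Here $\rho\ge0$, $x$ and $y$ are independent, $x$ and $y$ are uniform unit vectors, and $\rho^2\sim\Bet(a/2,b/2)$. We have
\begin{equation}\label{eq:beta}
\begin{aligned}
\Prob(\rho\le\epsilon)&\le\sqrt b\,\epsilon &&\text{if }a=1,\\
\Prob(\rho\le\epsilon)&\le b\,\epsilon^2 &&\text{if }a=2,\\
\E\rho^{-2}&=1+b/(a-2) &&\text{if }a\ge3.
\end{aligned}
\end{equation}
For the first line, the probability is $\frac2\pi\arcsin\epsilon$ when $b=1$ and $\epsilon\le1$, and the density of $\rho$ is at most $\sqrt{2b/\pi}$ when $b\ge2$. For the second, the probability is $1-(1-\epsilon^2)^{b/2}$ when $\epsilon\le1$.

\section[Contraction has a price \textnormal{\\[1ex] \footnotesize A lower bound that holds for every projection and every number of measurements. It tells us what to aim for.}]{Contraction has a price}
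\label{sec:price}

Decaying components must be seen before they fade, and only $d$ numbers are recorded at a time. The next bound expresses this. It adapts an argument of Mullhaupt and Riedel \cite{MR}, and we include the short proof for completeness.

\begin{thm}[Minimal Amplification Theorem]\label{thm:lower}
Let $L$ be any invertible matrix and $P'$ any $d\times n$ matrix with $\|P'\|\le1$. For every $t\ge1$,
\[
e^{2h/d}\le1+\|L^{-1}\|^2\amp_t(L,P')^2 .
\]
Moreover $\amp_T(L,P')\ge e^{h/d}/\sqrt{1+\|L^{-1}\|^2}$.
\end{thm}

\begin{proof}
For the first claim we may assume that $h>0$ and that $\amp_t=\amp_t(L,P')$ is finite. On the real invariant subspace belonging to the eigenvalues with $|\lambda|<1$, the formula $\|x\|_*^2=\sum_{i\ge0}|P'L^ix|^2$ defines a Euclidean norm, and $|x|\le\amp_t\|x\|_*$. We have
\[
\|x\|_*^2-\|Lx\|_*^2=|P'x|^2 .
\]
So in this norm the singular values of the restriction of $L$ are at most $1$, and at most $d$ of them differ from $1$. Their product is $e^{-h}$. Hence some $x\neq0$ has $\|Lx\|_*\le e^{-h/d}\|x\|_*$, and
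\[
(e^{2h/d}-1)\|Lx\|_*^2\le|P'x|^2\le\|L^{-1}\|^2|Lx|^2\le\|L^{-1}\|^2\amp_t^2\|Lx\|_*^2 .
\]
This proves the first claim. Since $(T-1)d<n$, some nonzero vector is annihilated by $P'L,\dots,P'L^{T-1}$. Thus $\amp_T\ge1$, and the second claim follows from the first.
\end{proof}

The factor $\|L^{-1}\|$ has to be there. Take $n=dT$, $0<\epsilon<1$, and
\[
L(x_1,\dots,x_T)=(x_2,\dots,x_T,\epsilon x_1),\qquad P(x_1,\dots,x_T)=x_1,
\]
with $x_i\in\R^d$. Then $O_T=I$, while $e^{h/d}=\|L^{-1}\|=1/\epsilon$.

\section[Isotropy gives an exact formula \textnormal{\\[1ex] \footnotesize Every measurement comes from the same random matrix. After a change of variables the dependence can be averaged exactly.}]{Isotropy gives an exact formula}
\label{sec:mean}

From here through section \ref{sec:match}, $L$ is isotropic. We study
\[
F_m=\tr\big(O^{(m)}O^{(m)\top}\big)^{-1},\qquad 1\le m\le n .
\]
The last of these is $F_n=\|(O^{(n)})^{-1}\|_F^2$, which is at least $\amp_T(L,P)^2$.

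\bigskip

We begin by changing coordinates. Put $U=U_1^\top U_2^\top$, $M=U\Lambda=U_1^\top L^\top U_1$ and $K=U_1^\top O^{(n)\top}$. The columns $k_1,\dots,k_n$ of $K$ satisfy
\[
k_{j+d}=Mk_j\qquad(1\le j\le n-d).
\]
The first $d$ columns form a uniformly random orthonormal frame, and $U$ is Haar and independent of that frame. Let $V_m=\spn(k_1,\dots,k_m)$. We construct the Gram--Schmidt vectors $q_1,\dots,q_n$ of the columns one at a time, starting with $q_i=k_i$ for $i\le d$.

At step $j$, where $1\le j\le n-d$, put $m=j+d-1$. The vectors $q_1,\dots,q_m$ are known. Let $\tilde q_1,\dots,\tilde q_j$ be the Gram--Schmidt vectors of $\Lambda q_1,\dots,\Lambda q_j$, and let $u_i=U\tilde q_i$. The vectors $u_1,\dots,u_{j-1}$ were revealed at earlier steps. They form an orthonormal basis of $MV_{j-1}\subset V_m$. Now reveal $u_j$. It is conditionally uniform on the unit sphere of
\[
(MV_{j-1})^\perp=V_m^\perp\oplus(V_m\ominus MV_{j-1}),
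\]
where the summands have dimensions $n-m$ and $d$. Modulo $V_m$, it is a positive multiple of $k_{m+1}$. So $k_{m+1}\notin V_m$ almost surely, and
\begin{equation}\label{eq:w}
u_j=\sum_{l\le m+1}w_j(l)\,q_l,\qquad w_j=\rho_je_{m+1}+\sqrt{1-\rho_j^2}\;y_j .
\end{equation}
Conditionally on the past, $q_{m+1}$, $\rho_j$ and $y_j$ are independent. The first is uniform on the sphere of $V_m^\perp$, the second is positive with
\begin{equation}\label{eq:rho}
\rho_j^2\sim\Bet\big((n-m)/2,\ d/2\big),
\end{equation}
and the third is uniform on the sphere of the $d$-dimensional space
\[
Y_j=\spn(e_1,\dots,e_m)\ominus\spn(w_1,\dots,w_{j-1}).
\]

The conditional law of $q_{m+1}$ involves only earlier $q$'s, that of $y_j$ involves only earlier $w$'s, and that of $\rho_j$ is fixed. Multiplying these conditional laws gives the following.

\begin{lem}\label{lem:indep}
Almost surely $K$ is invertible. The matrix $Q=[q_1\cdots q_n]$ is Haar orthogonal and independent of $(w_1,\dots,w_{n-d})$. The $\rho_j$ are independent, and $(\rho_j,\dots,\rho_{n-d})$ is independent of $(Q,w_1,\dots,w_{j-1})$. Given $Q$, all the $\rho$'s and $y_1,\dots,y_{j-1}$, the vector $y_j$ is uniform on the sphere of $Y_j$.
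\end{lem}

The singular values enter through the Gram matrix $S_j$ of $\Lambda q_1,\dots,\Lambda q_j$. With $\det S_0=1$, put
\[
\tau_j=(S_j^{-1})_{jj}=\det S_{j-1}/\det S_j .
\]
These numbers can also be read from the other end of the basis. Let $q_i'=q_{n+1-i}$, and let $r_i$ be the distance from $\Lambda^{-1}q'_i$ to the span of $\Lambda^{-1}q'_1,\dots,\Lambda^{-1}q'_{i-1}$. Since $S_n^{-1}=Q^\top\Lambda^{-2}Q$, Jacobi's identity for complementary minors gives $\det S_j=\det S_n\cdot r_1^2\cdots r_{n-j}^2$. Therefore
\begin{equation}\label{eq:tau}
\tau_j=r_{n+1-j}^2 .
\end{equation}
In particular $\tau_j$ is a bounded function of $q_j,\dots,q_n$.

\begin{thm}[Mean Amplification Theorem]\label{thm:mean}
Let $L$ be isotropic and $1\le m\le n-2$. Write $m=kd+p$ with $1\le p\le d$, and put $\pi_t=\tau_{m-d}\,\tau_{m-2d}\cdots\tau_{m-td}$ and $\pi_0=1$. For every bounded measurable function $g$ of $q_m,\dots,q_n$,
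\[
\E[F_m\,g]=\frac{d(n-d-1)}{n-m-1}\sum_{t=0}^{k-1}\E[\pi_t\,g]+\frac{p(n-p-1)}{n-m-1}\,\E[\pi_k\,g].
\]
\end{thm}

\begin{proof}
Let $c_i=K^{-1}q_i$ and $b_j=K^{-1}u_j$. The $c_i$ are the columns of the inverse of the upper triangular matrix $Q^\top K$. So $c_i=e_i$ for $i\le d$, and
\[
F_m=\sum_{i\le m}|c_i|^2 .\qquad\text{Put also}\qquad G_j=\sum_{i\le j}|b_i|^2,\quad G_0=0.
\]
We find two relations between the $F$'s and the $G$'s.

Let $Z$ be the isometry of $\spn(e_1,\dots,e_{n-d})$ into $\R^n$ given by $Ze_i=e_{i+d}$. Then $K^{-1}Mx=ZK^{-1}x$ for $x\in V_{n-d}$. If $S_j=R_j^\top R_j$ is the Cholesky factorization, then $[u_1\cdots u_j]=M[q_1\cdots q_j]R_j^{-1}$. This and \eqref{eq:w} give, for $1\le j\le n-d$,
\begin{align}
[b_1\cdots b_j]&=Z\,[c_1\cdots c_j]\,R_j^{-1},\label{eq:b}\\
\rho_j\,c_{j+d}&=b_j-\sqrt{1-\rho_j^2}\sum_{l<j+d}y_j(l)\,c_l .\label{eq:c}
\end{align}
By induction,
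\begin{equation}\label{eq:dep}
c_i\text{ is a function of the }w_l\text{ and }q_l\text{ with }l\le i-d .
\end{equation}
Write $\E_\rho$ for expectation conditional on all the $\rho$'s. Once these are fixed, all the $c_i$ and $b_j$ are bounded.

\bigskip

For the first relation let $m=j+d-1$, and condition on $Q$, the $\rho$'s and $y_1,\dots,y_{j-1}$. This fixes $c_1,\dots,c_m$ and $b_1,\dots,b_j$. The matrix $[c_1\cdots c_m]$ has squared Frobenius norm $F_m$, and it maps the orthonormal vectors $w_1,\dots,w_{j-1}$ to $b_1,\dots,b_{j-1}$. Its restriction to $Y_j$ therefore has squared Frobenius norm $F_m-G_{j-1}$. Square \eqref{eq:c} and average over $y_j$. The cross term vanishes, and for any bounded function $g$ of $Q$ we get
\begin{equation}\label{eq:A}
\E_\rho[F_{m+1}g]=\E_\rho\Big[\Big(F_m+\frac{G_j-G_{j-1}}{\rho_j^{2}}+\frac{\rho_j^{-2}-1}{d}(F_m-G_{j-1})\Big)g\Big].
\end{equation}

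The second relation is that, for $1\le j\le n-d$ and any bounded function $g$ of $q_{j+1},\dots,q_n$,
\begin{equation}\label{eq:B}
\E_\rho[G_j\,g]=\E_\rho[F_j\,\tau_j\,g].
\end{equation}
To see this, use \eqref{eq:b} to write $G_j=\sum_{i,l\le j}\langle c_i,c_l\rangle(S_j^{-1})_{il}$, and fix all the $w$'s. By Lemma \ref{lem:indep}, $Q$ is still Haar. If $i<l\le j$, replacing $q_l$ by $-q_l$ changes the sign of $(S_j^{-1})_{il}$. It leaves $g$ unchanged and, by \eqref{eq:dep}, also $c_i$ and $c_l$. So the off-diagonal terms have mean zero. Exchanging $q_i$ with $q_j$ leaves $g$ and $c_i$ unchanged and turns $(S_j^{-1})_{ii}$ into $\tau_j$. Summing over $i$ proves \eqref{eq:B}.

\bigskip

Now let $d\le m\le n-3$, $j=m-d+1$ and $\nu=n-m-2$. The variable $\rho_j$ is independent of $(Q,F_m,G_j,G_{j-1})$, and $\E\rho_j^{-2}=1+d/\nu$ by \eqref{eq:beta} and \eqref{eq:rho}. Since $G_j\le s_1^{-2}F_j\le s_1^{-2}F_m$, induction in \eqref{eq:A} shows that $F_1,\dots,F_{n-2}$ are integrable. Averaging \eqref{eq:A} over the $\rho$'s and multiplying by $\nu$, we obtain
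\[
\nu\,\E[F_{m+1}g]-(\nu+d)\,\E[G_jg]=(\nu+1)\,\E[F_mg]-(\nu+1+d)\,\E[G_{j-1}g].
\]
The two sides are the same expression at consecutive values of $m$. Since $F_d=d$ and $G_0=0$, it follows that for $d\le m\le n-2$ and any bounded function $g$ of $Q$,
\[
(n-m-1)\,\E[F_mg]=d(n-d-1)\,\E g+(n-m+d-1)\,\E[G_{m-d}\,g].
\]
If $m>d$ and $g$ depends only on $q_m,\dots,q_n$, then \eqref{eq:B} turns the last term into
\[
\big(n-(m-d)-1\big)\,\E[F_{m-d}\,\tau_{m-d}\,g].
\]
This has the form of the left side, with $m-d$ in place of $m$ and with the weight $\tau_{m-d}g$, a function of $q_{m-d},\dots,q_n$. After $k$ such steps we reach $F_p=p$, which gives the formula.
\end{proof}

{\bf Remark:} For orthogonal $L$ every $\tau_j$ is $1$. If also $d$ divides $m$, the formula reads
\[
\E F_m=\frac{m(n-d-1)}{n-m-1}.
\]
For comparison, $m$ independent rows with independent $N(0,1/n)$ entries give the inverse Wishart mean $mn/(n-m-1)$. By this measure, reusing one random rotation is no worse than drawing every row afresh.

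\section[Optimal dynamics come with an error bound \textnormal{\\[1ex] \footnotesize The main theorem. A symmetry controls the products in the exact formula, and the last two rows are handled separately.}]{Optimal dynamics come with an error bound}
\label{sec:main}

\begin{thm}[Quantitative Transverse Intersection Theorem]\label{thm:main}
Let $1\le d<n$, let $P$ be a fixed $d\times n$ matrix with orthonormal rows, and let $L$ be isotropic with any positive singular values. Then $O^{(n)}$ is almost surely invertible. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\amp_T(L,P)\le\|(O^{(n)})^{-1}\|_F\le\frac{14\,n}{\delta}\,\mu^{1/(2d)} .
\]
\end{thm}

We first estimate the products in Theorem \ref{thm:mean}. They can have about $T$ factors, so we cannot afford to lose a constant on each. Call a set of integers \emph{spaced} if any two of its elements differ by at least $d$, and write $\tau_J=\prod_{j\in J}\tau_j$.

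\begin{lem}\label{lem:spaced}
If $J\subset\{1,\dots,n-d\}$ is spaced and has $t$ elements, then $td<n$ and $\E\tau_J\le\mu_{td}^{1/d}$.
\end{lem}

\begin{proof}
Let $I=\{n+1-j:j\in J\}$. Its $l$th smallest element is at least $ld+1$, so $td<n$. By \eqref{eq:tau}, $\tau_J=\prod_{i\in I}r_i^2$. Consider the convex function
\[
\Psi(\alpha)=\E\prod_{i=1}^n r_i^{\alpha_i+i},\qquad\alpha\in\R^n .
\]
It is symmetric in $\alpha_1,\dots,\alpha_n$. This is Harish-Chandra's symmetry of spherical functions \cite[Ch.~IV]{Hel}, and here is a direct check.

Fix all the $q'_l$ except $q'_i$ and $q'_{i+1}$. This fixes the $r_l$ with $l\ne i,i+1$, and also the product $\omega=r_ir_{i+1}$. We have $r_i=|Bv|$, where $B$ is a fixed $2\times2$ matrix with $|\det B|=\omega$ and $v$ is uniform on the unit circle. The circle map $v\mapsto Bv/|Bv|$ has Jacobian $\omega/|Bv|^2$, so $\E|B^{-1}v|^x=\omega\,\E|Bv|^{-x-2}$ for every real $x$. Since $B^{-1}$ and $B/\omega$ have the same singular values,
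\[
\E|Bv|^x=\omega^{x+1}\,\E|Bv|^{-x-2}.
\]
Taking $x=a-b$ and multiplying by $\omega^b$ gives $\E\, r_i^ar_{i+1}^b=\E\, r_i^{b-1}r_{i+1}^{a+1}$ under our conditioning. This says that $\Psi$ is unchanged when $\alpha_i$ and $\alpha_{i+1}$ are exchanged.

Now put
\[
\alpha_i=-i+2\cdot\mathbf 1_{i\in I},\qquad\beta_i=-i+\tfrac2d\cdot\mathbf 1_{i\le td}.
\]
These vectors have the same sum, and $\beta$ is decreasing. Take any $k$ distinct indices. Their sum exceeds $k(k+1)/2$ by at least twice the number of them that are larger than $k+1$. Also $I$ has at most $\min(k/d,t)$ elements in $\{1,\dots,k+1\}$. So the sum of the corresponding $\alpha_i$ is at most
\[
-k(k+1)/2+2\min(k/d,t)=\beta_1+\dots+\beta_k .
\]
Thus $\beta$ majorizes $\alpha$. By the Hardy--Littlewood--P\'olya and Birkhoff theorems, $\alpha$ is a convex combination of permutations of $\beta$. Hence
\[
\E\tau_J=\Psi(\alpha)\le\Psi(\beta)=\E\big[(r_1^2\cdots r_{td}^2)^{1/d}\big]\le\big(\E[r_1^2\cdots r_{td}^2]\big)^{1/d}.
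\]
Finally $\E[r_1^2\cdots r_k^2]=\mu_k$ by the Cauchy--Binet formula, because every $k\times k$ minor of $[q'_1\cdots q'_k]$ has mean square $\binom nk^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Invertibility is part of Lemma \ref{lem:indep}. Put $H=n^2\mu^{1/d}$. Let $1\le m\le n-2$, and let $J$ be a spaced set, possibly empty, of integers $j$ with $m\le j\le n-d$. In Theorem \ref{thm:mean} take $g=\tau_J$. Each $\pi_tg$ is a product over a spaced subset of $\{1,\dots,n-d\}$, and $kd(n-d-1)+p(n-p-1)\le n^2$. So Lemma \ref{lem:spaced} gives
\begin{equation}\label{eq:C}
\E[F_m\tau_J]\le\frac{H}{n-m-1}.
\end{equation}

Two rows remain, and for these $\E\rho_j^{-2}$ is infinite. Suppose first that $d\le n-2$. Put
\[
\xi=\frac1{d\rho_{n-d}^2},\qquad\eta=\frac1{d\rho_{n-d-1}^2},
\]
and write $\E'$ for expectation conditional on $(\xi,\eta)$. By Lemma \ref{lem:indep} and \eqref{eq:dep}, this pair is independent of $(Q,F_1,\dots,F_{n-2})$. So \eqref{eq:C} holds for $\E'$, and so does \eqref{eq:B}. Dropping the negative terms in \eqref{eq:A}, we find for bounded $g=g(Q)\ge0$ that
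\begin{align}
\E'[F_{n-1}g]&\le(1+\eta)\,\E'[F_{n-2}\,g]+\eta\,d\,\E'[G_{n-d-1}\,g],\label{eq:last1}\\
\E'F_n&\le(1+\xi)\,\E'F_{n-1}+\xi\,d\,\E'G_{n-d}.\label{eq:last2}
\end{align}
By \eqref{eq:B} and \eqref{eq:C}, both $\E'F_{n-2}$ and $d\,\E'G_{n-d-1}$ are at most $H$. So
\[
\E'F_{n-1}\le(1+2\eta)H .
\]
If $d\ge2$, the same two relations give $d\,\E'G_{n-d}\le dH/(d-1)\le2H$. If $d=1$, we use \eqref{eq:B} and \eqref{eq:last1} with $g=\tau_{n-1}$:
\begin{align*}
\E'G_{n-1}=\E'[F_{n-1}\tau_{n-1}]
&\le(1+\eta)\,\E'[F_{n-2}\tau_{n-1}]+\eta\,\E'[F_{n-2}\tau_{n-2}\tau_{n-1}]\\
&\le(1+2\eta)H .
\end{align*}
In both cases \eqref{eq:last2} yields
\begin{equation}\label{eq:final}
\E'F_n\le\Theta^2H,\qquad\Theta=\sqrt{(1+3\xi)(1+2\eta)} .
\end{equation}
If $d=n-1$, define $\xi$ as before and set $\eta=0$. Then $F_{n-1}=d\le H$ and $d\,\E'G_1=d\,\E\tau_1\le H$, so \eqref{eq:final} again follows from \eqref{eq:last2}.

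It remains to remove the conditioning. The variables $\xi,\eta$ are independent, and \eqref{eq:beta} gives $\Prob(\xi>x^2)\le1/x$ and $\Prob(\eta>x)\le1/x$. Hence for all $x>0$,
\[
\Prob\big(\sqrt{1+3\xi}>x\big)\le2/x,\qquad\Prob\big(\sqrt{1+2\eta}>x\big)\le3/x^2 .
\]
The second bound gives $\E\sqrt{1+2\eta}\le2\sqrt3$, and then the first gives $\Prob(\Theta>x)\le4\sqrt3/x$. By \eqref{eq:final} and the conditional Markov inequality,
\[
\Prob(F_n>a^2H)\le\E\min(1,\Theta^2/a^2)=\frac1{a^2}\int_0^a2x\,\Prob(\Theta>x)\,dx\le\frac{8\sqrt3}{a}<\frac{14}a .
\]
Take $a=14/\delta$.
\end{proof}

{\bf Remark:} By conditioning on the singular values, the theorem applies to every law on invertible matrices that is invariant under left and right orthogonal multiplication. One example is normalized Lebesgue measure on $\{\|L\|\le1,\ \cond(L)<1/\epsilon\}$, the class raised in \cite{VS} with its scale bounded. Another is Gaussian measure. In particular $\det O^{(n)}$ is a nonzero polynomial in $L$, which recovers the open, dense and full measure statement of \cite{VS}.

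\bigskip

{\bf Remark:} The factor $n/\delta$ cannot be improved in general. Let $n=2d$, $\Lambda=I$ and $P=[I\ 0]$. The last $d$ columns of $L$ can be realized as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian matrix with upper and lower $d\times d$ blocks $\Gamma_1,\Gamma_2$. Let $v$ be a unit vector minimizing $|\Gamma_1v|$. Testing $O_2$ on $(0,(\Gamma^\top\Gamma)^{1/2}v)$ gives $\amp_2\ge|\Gamma_2v|/|\Gamma_1v|$. As $d\to\infty$, $|\Gamma_2v|/\sqrt d\to1$ in probability, while $\Prob(\sqrt d\,|\Gamma_1v|\le x)\to1-e^{-x-x^2/2}$ by Edelman's theorem \cite{Ed}. So
\[
\liminf_{d\to\infty}\Prob(\amp_2>n/\delta)\ge1-e^{-\delta/2}\ge\delta/3 .
\]

\section[The price of contraction is nearly the whole price \textnormal{\\[1ex] \footnotesize The upper bound uses singular values and the lower bound uses eigenvalues. For isotropic dynamics they meet, up to polynomial factors.}]{The price of contraction is nearly the whole price}
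\label{sec:match}

We now compare Theorems \ref{thm:lower} and \ref{thm:main}.

\begin{thm}[Matching Amplification Theorem]\label{thm:match}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\[
\frac{e^{h/d}}{\sqrt{1+\|L^{-1}\|^2}}\ \le\ \amp_T(L,P)\ \le\ C\,(n/\delta)^{1+6/d}\,e^{h/d}.
\]
On the same event $\mu^{1/2}\le C(n/\delta)^6e^h$, and
\[
\amp_T(L,P)\le C\,(n/\delta)^{1+6/d}\Big(1+\|L^{-1}\|\inf_{t,P'}\amp_t(L,P')\Big).
\]
The infimum is over all $t\ge1$ and all $d\times n$ matrices $P'$ with $\|P'\|\le1$, which may depend on $L$.
\end{thm}

What we need is a lower bound for $h$. Put $A=L^{-1}$. By Jensen's formula,
\begin{equation}\label{eq:jensen}
h=\frac1{2\pi}\int_0^{2\pi}\log|\det(A-e^{i\theta})|\,d\theta .
\end{equation}
We treat the smallest singular value of $A-e^{i\theta}$ first, and then the product of the others.

\begin{lem}\label{lem:res}
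$\displaystyle\E\int_0^{2\pi}\|(A-e^{i\theta})^{-1}\|^{1/2}\,d\theta\le Cn^2$.
\end{lem}

\begin{proof}
By Fubini's theorem, for almost every $z=e^{i\theta}$ the matrix $R=(A-z)^{-1}$ exists almost surely. Fix such a $z$, not real. Below, $R^\top$ is the transpose without conjugation. From $AR=I+zR$ and $(A^\top-z)R^\top=I$ we get
\[
(A^\top A-z^2)R=A^\top+z+z(A^\top-z)(R-R^\top).
\]
For real $s$, both of $|s\pm z|$ are at least $|\sin\theta|$, and the larger is at least $\sqrt{1+s^2}$. So $|s^2-z^2|\ge|\sin\theta|\sqrt{1+s^2}$. By the singular value decomposition, $\|(A^\top A-z^2)^{-1}(A^\top\pm z)\|\le2/|\sin\theta|$. Therefore
\begin{equation}\label{eq:skew}
\|R\|\le\frac2{|\sin\theta|}\Big(1+\sum_{a<b}|R_{ab}-R_{ba}|\Big).
\end{equation}

Fix $a<b$. Let $\Omega=e_ae_b^\top-e_be_a^\top$, $A_\phi=e^{\phi\Omega}A$ and $f(\phi)=\det(A_\phi-z)$. With $R_\phi=(A_\phi-z)^{-1}$,
\[
f'(\phi)/f(\phi)=\tr(A_\phi R_\phi\Omega)=z\tr(R_\phi\Omega)=z\big((R_\phi)_{ba}-(R_\phi)_{ab}\big).
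\]
Only two rows of $A_\phi$ depend on $\phi$, so $f$ is a nonzero trigonometric polynomial of degree at most $2$. Factoring it gives $|f'/f|\le2+\sum_\zeta|e^{i\phi}-\zeta|^{-1}$, with at most four complex numbers $\zeta$. Hence $\int_0^{2\pi}|f'/f|^{1/2}d\phi\le C$. Since $A_\phi$ has the law of $A$, it follows that $\E|R_{ab}-R_{ba}|^{1/2}\le C$. Now \eqref{eq:skew} gives $\E\|R\|^{1/2}\le Cn^2|\sin\theta|^{-1/2}$, which we integrate over $\theta$.
\end{proof}

For the other singular values we use a bound on Gaussian determinants. If $\Gamma_0$ is a $k\times k$ standard Gaussian matrix, then $(\det\Gamma_0)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_k^2$. The mean of $(\chi_i^2/i)^{-1/4}$ is finite for $i=1,2$, and at most $(i/(i-2))^{1/4}$ for $i\ge3$ by Jensen's inequality. So
\begin{equation}\label{eq:gauss}
\E\big[\big((\det\Gamma_0)^2/k!\big)^{-1/4}\big]\le C\sqrt k .
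\end{equation}

\begin{lem}\label{lem:vol}
Let $1\le k\le n-1$. With probability at least $1-\delta$, the product of the $n-1$ largest singular values of $A-z$ is at least $c\,\delta^3n^{-2}\mu_k^{1/2}$ for all $z$ with $|z|=1$.
\end{lem}

\begin{proof}
Put $D=\Lambda^{-1}$ and $W=U_2U_1$. Then $W$ is Haar, and $A-z$ has the same singular values as $D-zW$. We construct orthonormal systems $v_1,\dots,v_{n-1}$ and $f_1,\dots,f_n$, starting from $f_1=e_n$, such that $Dv_j$ and $Wv_j$ lie in $\spn(f_1,\dots,f_{j+1})$.

At step $j$ let $\mathcal V=\spn(v_1,\dots,v_{j-1})$ and $\mathcal H=\spn(f_1,\dots,f_j)$. So far $W$ has been revealed on $\mathcal V$, and $\mathcal H$ contains $D\mathcal V$ and $W\mathcal V$.
\begin{itemize}
\item If $j\le k$, take a unit vector $y\in\mathcal H\ominus W\mathcal V$, reveal $v_j=W^{-1}y$, and put $x_j=Dv_j$.
\item If $j>k$, take a unit vector $v_j\in D^{-1}\mathcal H\ominus\mathcal V$, and reveal $x_j=Wv_j$.
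\end{itemize}
Let $\ell_j$ be the distance from $x_j$ to $\mathcal H$. It is positive almost surely, because the revealed vector is uniform on the sphere of a space of dimension $n-j+1\ge2$ and has only one line to avoid. Obtain $f_{j+1}$ from $x_j$ by Gram--Schmidt. For $|z|=1$ the matrix $\big(f_{i+1}^\top(D-zW)v_j\big)_{i,j<n}$ is triangular, with diagonal entries of modulus $\ell_j$. So the product of singular values in the statement is at least $\ell_1\cdots\ell_{n-1}$.

For $j>k$, the conditional law of $\ell_j^2$ given the past is $\Bet((n-j)/2,1/2)$. These variables are thus independent. If $k<n-1$, their product has law $\Bet(1/2,(n-k-1)/2)$, and if $k=n-1$ the product is empty. By \eqref{eq:beta}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:tailpart}
\ell_{k+1}\cdots\ell_{n-1}\ge\delta/(2\sqrt n).
\end{equation}

The matrix $V=[v_1\cdots v_k]$ is a uniformly random orthonormal frame. Let $\Delta_I$ be the square of its minor with rows $I$. The number $X=(\ell_1\cdots\ell_k)^2$ is the Gram determinant of $e_n,Dv_1,\dots,Dv_k$. By Cauchy--Binet,
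\[
X=\sum_{|I|=k,\ n\notin I}\Delta_I\prod_{i\in I}s_i^{-2},
\qquad\text{so}\qquad
\E X\ge\frac{n-k}n\,\mu_k\ge\frac{\mu_k}n .
\]
Here we used that $s_n^{-2}$ is the smallest weight, so that omitting the index $n$ leaves at least as large a sum as omitting a uniformly chosen index.

The ratio $X/\E X$ is a convex combination of the identically distributed variables $\Delta_I/\E\Delta_I$. Realize $V$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ an $n\times k$ standard Gaussian matrix. Then $V$ is independent of $\Gamma^\top\Gamma$, so $\Delta_I/\E\Delta_I$ is the conditional mean of $(\det\Gamma_I)^2/k!$ given $V$, where $\Gamma_I$ consists of the rows $I$ of $\Gamma$. Two applications of Jensen's inequality, together with \eqref{eq:gauss}, give $\E[(X/\E X)^{-1/4}]\le C\sqrt n$. By Markov's inequality, $X\ge c\,\delta^4n^{-3}\mu_k$ with probability at least $1-\delta/2$. Combine this with \eqref{eq:tailpart}.
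\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
Choose $k$ with $\mu_k=\mu$. If $k$ is $0$ or $n$, then $e^h\ge\max(1,|\det A|)=\mu^{1/2}$. Otherwise, by Jensen's inequality, Lemma \ref{lem:res} and Markov's inequality, with probability at least $1-\delta/4$,
\[
\exp\int_0^{2\pi}\log\|(A-e^{i\theta})^{-1}\|\frac{d\theta}{2\pi}
\le\Big(\int_0^{2\pi}\|(A-e^{i\theta})^{-1}\|^{1/2}\frac{d\theta}{2\pi}\Big)^2\le\frac{Cn^4}{\delta^2}.
\]
Insert this and Lemma \ref{lem:vol}, used with $\delta/4$, into \eqref{eq:jensen}. In all cases, with probability at least $1-\delta/2$,
\[
e^h\ge c\,\delta^5n^{-6}\mu^{1/2}.
\]
Theorem \ref{thm:main}, used with $\delta/2$, now gives the upper bound for $\amp_T(L,P)$. The lower bound and the comparison with the infimum follow from Theorem \ref{thm:lower}.
\end{proof}

{\bf Remark:} For fixed $\delta$ and $d\ge\log n$, the upper bound is a constant multiple of $n\,e^{h/d}$.

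\section[Relation to Known Results \textnormal{\\[1ex] \footnotesize The same matrix is studied in control theory and numerical linear algebra. We compare bounds and name the sources of our tools.}]{Relation to Known Results}
\label{sec:RKR}

In control theory $\amp_t^{-2}$ is the least eigenvalue of the observability Gramian, and in numerical linear algebra $O_t^\top$ is a block Krylov matrix. Generic full rank is classical, as the authors of \cite{VS} note.

The closest upper bounds that we know are the following. Tsiamis and Pappas \cite[Theorem 5]{TP} prove, in the dual language of controllability, a deterministic bound. It is a polynomial in the system norm and the inverse distance to uncontrollability, raised to the controllability index, which here is $T$. Peng and Vempala \cite{PV} and Nie \cite{Nie} estimate random block Krylov matrices of symmetric matrices. Chen, Epperly, Meyer, Musco and Rao \cite[Theorem 4.1]{CEMMR} extend those estimates to square Krylov matrices of every block size. For positive semidefinite $L$ of norm $1$ with distinct eigenvalues, Gaussian $P$, and $n=dT$, they bound the amplification by $Cn^{15}\delta^{-5}(6\kappa/\Delta)^{6(T-1)}$. Here $\Delta$ is the least relative eigenvalue gap and $\kappa$ is a ratio of eigenvalues, with $\kappa/\Delta\ge n-1$. Symmetric and isotropic dynamics are different classes, so neither their result nor ours contains the other. For the class underlying the full measure statement of \cite{VS}, Theorems \ref{thm:main} and \ref{thm:match} remove the loss per step altogether. We know of no earlier bound of this precision for all $d$, even for orthogonal or Gaussian $L$. The poor conditioning of Krylov matrices of random networks is examined by Ballarin, Grigoryeva and Ortega \cite{BGO}.

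Bounds in the opposite direction, showing that the location of the eigenvalues can force poor conditioning, are due to Mullhaupt and Riedel \cite{MR}, Pasqualetti, Zampieri and Bullo \cite{PZB}, and Olshevsky \cite{Ol}. Theorem \ref{thm:lower} belongs to this line and we claim no novelty for it. Our contribution is that typical isotropic dynamics nearly attain it, with the fewest possible measurements.

Several tools are borrowed. For Haar unitary and orthogonal matrices, reduction to Hessenberg form with independent parameters is due to Killip and Nenciu \cite{KN}, and Gamboa and Rouault \cite{GR} give a block version in the unitary case. Lemma \ref{lem:indep} is a variant that allows a factor $\Lambda$, and \eqref{eq:c} plays the role of the Szeg\H o recursion. The symmetry in Lemma \ref{lem:spaced}, and its use together with convexity, are classical in the theory of spherical functions \cite{Hel}. The auxiliary comparison of $h$ with $\mu$ is related to the inequalities between eigenvalues and random volume growth of Dedieu and Shub \cite{DS} and of Armentano, Chinta, Sahi and Shub \cite{ACSS}. Lemma \ref{lem:res} is an elementary substitute for the invertibility estimates of Rudelson and Vershynin \cite{RV}, from whom we take the idea of using infinitesimal rotations.

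\section[Examples \textnormal{\\[1ex] \footnotesize Orthogonal, dissipative and Gaussian dynamics all have the optimal reduction property, but their error bounds differ greatly.}]{Examples}
\label{sec:ex}

In each example $P$ has orthonormal rows, and the estimates hold with probability at least $1-\delta$.

\bigskip

{\bf Orthogonal dynamics.} If $L$ is Haar orthogonal, then $\mu=1$ and $\|O_T\|\le\sqrt T$. For every $d$,
\[
\amp_T\le14\,n/\delta,\qquad\cond(O_T)\le14\,n\sqrt T/\delta .
\]
So using the fewest measurements does not by itself cause exponential ill conditioning.

\bigskip

{\bf Dissipative dynamics.} If $L$ is isotropic and $\|L\|\le1$, then $\mu^{1/2}=e^h=|\det L|^{-1}$. Theorems \ref{thm:lower} and \ref{thm:main} give
\[
\frac{|\det L|^{-1/d}}{\sqrt2\,\|L^{-1}\|}\le\amp_T\le\frac{14\,n}\delta\,|\det L|^{-1/d}.
\]
The relevant quantity is the volume lost in one step, shared among the $d$ detectors.

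\bigskip

{\bf Gaussian dynamics.} If $L$ has independent $N(0,1/n)$ entries, then
\begin{equation}\label{eq:ginibre}
\Big|\log\amp_T-\frac n{2d}\Big|\le C\log(n/\delta).
\end{equation}
To prove this, let $E_k$ be the sum of the squares of all $k\times k$ minors of $L$, with $E_0=1$. Its mean is $\binom nk^2k!\,n^{-k}$. By \eqref{eq:gauss} and convexity, $\E[(E_k/\E E_k)^{-1/4}]\le C\sqrt n$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every $E_k$ is within a factor $(n/\delta)^C$ of its mean. Since $\mu_k=E_{n-k}/\big(\binom nkE_n\big)$, every $\mu_k$ is then within such a factor of $n^k/k!$. Hence $|\log\mu-n|\le C\log(n/\delta)$ and $\|L^{-1}\|^2\le n\mu_1\le(n/\delta)^C$. Given its singular values $L$ is isotropic, so Theorems \ref{thm:main} and \ref{thm:match} yield \eqref{eq:ginibre}.

\section[Summary and Discussion \textnormal{\\[1ex] \footnotesize What has been shown, and where the assumptions matter.}]{Summary and Discussion}
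\label{sec:sum}

For isotropic linear dynamics, the genericity theorem of \cite{VS} has a quantitative form that holds for every choice of positive singular values. With a projection having orthonormal rows and $\lceil n/d\rceil$ measurements, the amplification is $e^{h/d}$ with probability at least $1-\delta$, up to factors polynomial in $n$, $1/\delta$ and $1+\|L^{-1}\|$. When $e^{h/d}\ge2$, neither a longer experiment nor a better fixed projection of the same rank and norm can gain more than such a factor.

Some hypothesis like isotropy is needed. Randomizing only the orientation of $L$ relative to $P$ is not enough, as $L=I$ shows. In particular our upper bounds do not cover the diffusion operators in the experiments of \cite{VS}, and we have not addressed the nonlinear conjectures made there. Three questions seem worth pursuing.

\begin{itemize}
\item Does \eqref{eq:ginibre} hold for other matrices with independent entries? The exact formula would have to be replaced by an approximate one.
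\item Which local dynamics, such as advection with diffusion on a grid, come within a polynomial factor of Theorem \ref{thm:lower}?
\item For Haar orthogonal dynamics we showed that the order $n$ is attained when $n=2d$. What is the exact order when $d$ is small compared with $n$?
\end{itemize}

\end{document}
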